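# A Simple Private BBD-Tree for Approximate Range Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Yi showed that range counting in constant dimensions admits polylogarithmic error under differential privacy, provided that points close to the boundary of the range may be counted either way. Their main theorem gives an $(\varepsilon,\delta)$-private BBD-tree whose error grows only doubly logarithmically with the size of the universe. We give a short proof of this theorem, with the same bounds. One application of the exponential mechanism selects a set of boxes, and an ordinary, non-private BBD-tree is then built on their corners. The utility of the selection is proved by inserting one box, and its privacy by deleting one box.

## 1 Introduction

Differential privacy (DP) [8] asks that a published summary have nearly the same distribution whether or not any one person's record is used. We consider summaries that answer geometric counting queries. The dataset is a multiset $P$ of $n$ points in $\mathcal U=[u]^d$, with $d$ constant. A query is a bounded region $Q\subseteq\mathbb R^d$ of arbitrary shape.

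Discrepancy lower bounds force a polynomial error on private estimates of $|P\cap Q|$ [19]. *Approximate range counting* [1] relaxes the problem. If $Q$ has diameter $w$ and $0<\alpha<1$, put
$$Q^-_\alpha=\{x\in Q:\operatorname{dist}(x,\mathbb R^d\setminus Q)\ge\alpha w\},\qquad Q^+_\alpha=\{x:\operatorname{dist}(x,Q)\le\alpha w\}.$$
The *error* of an answer is its distance from the interval $\big[\,|P\cap Q^-_\alpha|,\ |P\cap Q^+_\alpha|\,\big]$.

### 1.1 Previous work

Adding noise to a full quadtree gives error proportional to $\log u$. The main theorem of Huang and Yi [13, Theorems 3.2 and 3.3] reduces this dependence to $\log\log u$ under $(\varepsilon,\delta)$-DP. They construct a private version of the BBD-tree [1, 2] with height $O(\log n)$ and $O(n)$ nodes, in which every leaf is a single location or contains few data points. With probability at least $1-\beta$, it answers a given query with error
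$$O\Big(\varepsilon^{-1}\Big(\alpha^{-d}\big(\log\tfrac{n}{\beta\delta}+\log\log u\big)+\big(\log^{1.5}n+\alpha^{-d/2}\log n\big)\log\tfrac1\beta\Big)\Big).\tag{1}$$
Their proof makes every shrink operation of the tree private. This takes a noisy estimate of $n$, a noisy search with three kinds of outcome, and a schedule of $\Theta(\log n)$ noise levels with retries. Privacy is then proved by a map that shifts the noise variables along a path of the tree.

We know of no other proof of this theorem, and related tools do not directly yield it. Private threshold release [6, 14] has a better dependence on $u$, but the resulting bound has a factor $\log^{2.5}n$; see [11, Section 1.3]. Heavy-node algorithms [3, 11, 15, 16] find the quadtree nodes whose counts exceed a threshold, but those nodes may form a tree of height $\Theta(\log u)$. Private hierarchical heavy hitters [5] are closer to what is needed, but the corrected bound for them has a term of order at least $\log^2(1/\delta)$; see [3].

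### 1.2 Our results

We prove both parts of the theorem of Huang and Yi (Theorems 3.1 and 3.2 below) without a private shrink operation. We select a set of quadtree boxes and assign each data point to the smallest selected box containing it. A selection pays a fixed price for each box, and a penalty for each point that exceeds the capacity of its box. We sample a selection with probability exponentially small in this cost. The analysis consists of two observations.

1. A heavily overloaded box is unlikely, because inserting one more box would lower the cost. This gives utility.
2. A box that serves only one given individual is unlikely, because deleting it would lower the cost. This gives the $\delta$ in the privacy guarantee.

The shape of the tree is computed from the selection alone. Consequently our height and size bounds hold with certainty, and the hypothesis $n>\frac8\varepsilon\log\frac2\beta$ of [13] is not needed. The only results used without proof are the Laplace mechanism and basic composition. The non-private facts about BBD-trees, which [13] cites, are proved in Appendix A. We do not revisit the pure-DP bound, the applications, or the lower bounds of [13].

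Several ingredients come from earlier work. Partitioning privately and then counting on a tree over the partition is the plan of Dwork et al. [9], who use it under pure DP. The closest use of the exponential mechanism [18] is by Lebeda and Wu [16]. They sample a whole subtree of heavy nodes under a hinge loss, and take a union bound over nodes instead of outputs. Choosing a whole partition at once appears in [12], and with a price per part in [17]. Our loads are the residual counts of hierarchical heavy hitters [5, 7]. Restricting the exponential mechanism to candidates supported by the data comes from the choosing mechanism [4, 6]. Our contribution is the cost function (3) and its analysis.

## 2 Preliminaries

Throughout, $\varepsilon>0$ and $0<\beta,\delta<1$. Hidden constants depend only on $d$. Inside $O(\cdot)$, we read $n$ and all logarithms as being at least 1. We write $x_+=\max\{x,0\}$.

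### 2.1 Differential privacy

Two datasets are *neighbors* if one is obtained by adding a point to the other.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in E]\le e^\varepsilon\Pr[\mathcal M(P')\in E]+\delta$ for every ordered pair of neighbors $P,P'$ and every event $E$.

The distribution $\mathrm{Lap}(\sigma)$ has density $e^{-|z|/\sigma}/(2\sigma)$.

**Theorem 2.1** (Laplace Mechanism [8, 10]). *Suppose that a vector $F(P)$ changes by at most $\Delta$ in $\ell_1$ norm between neighbors. Then adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to its coordinates is $(\varepsilon,0)$-DP.*

**Theorem 2.2** (Basic Composition [10]). *If $\mathcal M_1$ is $(\varepsilon_1,\delta)$-DP and $\mathcal M_2(\cdot,y)$ is $(\varepsilon_2,0)$-DP for every $y$, then releasing $y=\mathcal M_1(P)$ together with $\mathcal M_2(P,y)$ is $(\varepsilon_1+\varepsilon_2,\delta)$-DP.*

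### 2.2 The BBD-tree

By at most doubling $u$, assume that $u\ge2$ is a power of two. Halving $\mathcal U$ repeatedly, along the axes in cyclic order, gives a complete binary tree of depth $D=d\log_2u$. Its nodes, regarded as sets of grid points, are the *boxes*, and its leaves are the *unit boxes*. Two boxes are nested or disjoint, and each grid point lies in exactly $D$ boxes other than $\mathcal U$. We order the grid points from left to right in this tree, so that every box is an interval.

A *cell* $a-b$ is given by an outer box $a$ and an inner box $b\subsetneq a$, where $b=\emptyset$ is allowed. It consists of the grid points of $a\setminus b$. There are two ways to divide it into children.

- A *split* produces $a_0-(b\cap a_0)$ and $a_1-(b\cap a_1)$, where $a_0,a_1$ are the halves of $a$. A child with no grid points is discarded.
- A *shrink* to a box $z$, with $b\subsetneq z\subsetneq a$, produces $a-z$ and $z-b$.

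We use the following form of the *BBD-tree* of a set $R\subseteq\mathcal U$, whose elements we call *markers*. Start with the cell $\mathcal U-\emptyset$. Stop at a cell if it has no markers or its outer box is a unit box. On any other cell $a-b$, perform a *round*:

1. Let $z$ be the smallest box containing $b$ and more than half of the cell's markers. Shrink to $z$, unless $z=a$.
2. Split each of the one or two resulting cells, unless its outer box is a unit box.

Then recurse on the at most four cells obtained.

A range $Q$ *crosses* a cell if the cell has a point in $Q^-_\alpha$ and a point outside $Q^+_\alpha$. A unit box is never crossed. The next theorem is essentially from [1, 2] and does not involve privacy. Its proof is in Appendix A.

**Theorem 2.3.** *The BBD-tree of a nonempty set $R$ has $O(|R|)$ nodes and height $h=O(\log|R|)$, and each leaf is a unit box or has no markers. Any range crosses $O(h+\alpha^{-d})$ of its cells, of which $O(\alpha^{-d})$ are leaves.*

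## 3 Approximate range counting

We publish a BBD-tree together with a noisy value of $\operatorname{count}(c)=|P\cap c|$ for each cell $c$. Section 3.1 explains how it is queried, and Section 3.2 how it is built. The construction does not depend on $\alpha$.

### 3.1 Query procedure

Queries are answered as in [1, 13], by calling Algorithm 1 on the root.

> **Algorithm 1:** $\mathrm{Query}(Q,\alpha,c)$
> 1. If $c$ is disjoint from $Q^-_\alpha$, return 0.
> 2. If $c$ is contained in $Q^+_\alpha$, return the noisy count of $c$.
> 3. Otherwise $Q$ crosses $c$. Return the sum of $\mathrm{Query}(Q,\alpha,c')$ over the children $c'$ of $c$, which is 0 for a leaf.

Let $C_1$ be the set of cells at which line 2 returns, and $C_2$ the set of crossed leaves. The cells of $C_1$ are disjoint and lie in $Q^+_\alpha$. Together with those of $C_2$, they cover the grid points of $Q^-_\alpha$. Hence
$$\text{error}\ \le\ \Big|\sum_{c\in C_1}\operatorname{noise}(c)\Big|+\sum_{c\in C_2}\operatorname{count}(c).\tag{2}$$
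So we need a shallow tree whose leaves, apart from unit boxes, contain few data points.

### 3.2 $(\varepsilon,\delta)$-differential privacy

A *selection* is a set $S$ of boxes with $\mathcal U\in S$. The *owner* of a grid point is the smallest box of $S$ containing it. The *load* $n_S(v)$ of a box $v\in S$ is the number of data points it owns, counted with multiplicity. A selection is *admissible* for $P$ if each of its boxes other than $\mathcal U$ has positive load. In particular, $\{\mathcal U\}$ is always admissible.

Put $\eta=\varepsilon/4$, and define the *price* $\rho$ and the *capacity* $T$ by
$$\rho=1+\frac1\eta\ln\frac D\delta,\qquad T=\rho+\frac1\eta\ln\frac{3(n+1)D^2}{\beta}.$$
The *overflow* of a non-unit box $v\in S$ is $(n_S(v)-T)_+$. Unit boxes have no overflow. The cost of a selection is
$$\operatorname{cost}(S)=\rho\,|S|+\sum_{v\in S,\ v\text{ non-unit}}\big(n_S(v)-T\big)_+ .\tag{3}$$
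The capacity depends on the private number $n$. It is not published, and the privacy proof accounts for this dependence.

> **Algorithm 2:** Private BBD-tree
> 1. Sample an admissible selection $S$ with probability proportional to $e^{-\eta\operatorname{cost}(S)}$.
> 2. Let $R$ consist of the first and the last grid point of every box in $S$. Build the BBD-tree of $R$, and let $h$ be its height.
> 3. Publish the tree, with independent $\mathrm{Lap}(2(h+1)/\varepsilon)$ noise added to the count of each cell.

**Theorem 3.1.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. Its tree always has height $O(\log n)$ and $O(n)$ nodes. With probability at least $1-\beta/3$, every leaf $c$ is a unit box or satisfies*
$$\operatorname{count}(c)<6T=O\Big(1+\varepsilon^{-1}\big(\log\tfrac n{\beta\delta}+\log\log u\big)\Big).$$

*Proof.* Let $\mathcal A$ be the family of admissible selections, and $\mu$ the distribution in line 1. We use the following observation twice. Suppose that $\mathcal B\subseteq\mathcal A$, and that a map $f:\mathcal B\to\mathcal A$ is at most $k$-to-one and always lowers the cost by at least $g$. Then
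$$\mu(\mathcal B)\le e^{-\eta g}\sum_{S\in\mathcal B}\mu(f(S))\le k\,e^{-\eta g}.\tag{4}$$

We start with the loads.

**Lemma 3.1.** *With probability at least $1-\beta/3$, every non-unit box of $S$ has load less than $3T$.*

*Proof.* Suppose that $S\in\mathcal A$ has a non-unit box $v$ of load $m\ge3T$. Choose a minimal box $v'\subseteq v$ containing at least $T$ of the $m$ points owned by $v$, and say that it contains $t$ of them. If $v'$ is not a unit box, then each of its halves contains fewer than $T$ of them, so $t<2T$. In either case $v'\ne v$.

Since $v$ owns a point of $v'$, no box $y\in S$ satisfies $v'\subseteq y\subsetneq v$. Thus $v'\notin S$, and inserting $v'$ transfers exactly these $t$ data points from $v$ to $v'$. Before the insertion, the overflow of $v$ is $m-T$. Afterwards, the combined overflow of $v$ and $v'$ is
$$\begin{cases}(m-t-T)_+\le m-2T&\text{if $v'$ is a unit box,}\\ (m-t-T)+(t-T)=m-2T&\text{otherwise.}\end{cases}$$
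So the insertion lowers the cost by at least $T-\rho$. If $v\ne\mathcal U$ and its load is now zero, delete it. This changes no other load and lowers the cost further. The result $f(S)$ is admissible.

We have $S=(f(S)\setminus\{v'\})\cup\{v\}$. There are at most $nD$ choices for $v'$, since it contains a data point and is not $\mathcal U$. For each, there are at most $D$ choices for $v\supsetneq v'$. By (4), the selections in question have total probability at most $nD^2e^{-\eta(T-\rho)}\le\beta/3$. ∎

Next we pass from the selection to the tree.

**Lemma 3.2.** *The tree has height $O(\log n)$ and $O(n)$ nodes. In the event of Lemma 3.1, every leaf other than a unit box contains fewer than $6T$ data points.*

*Proof.* Admissibility gives $|S|\le n+1$, so $|R|\le2n+2$, and Theorem 2.3 gives the height and size. A leaf $a-b$ other than a unit box has no markers, and is a union of at most two intervals. Such an interval contains no endpoint of a selected box, so each selected box contains it or is disjoint from it. Its points therefore have a common owner. This owner is not a unit box, because the point of a selected unit box is a marker. So each of the intervals contains fewer than $3T$ data points. ∎

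It remains to prove privacy.

**Lemma 3.3.** *Algorithm 2 is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $P'$ be $P$ with one more point $x$, and use primes for the quantities defined from $P'$. Then $\mathcal A\subseteq\mathcal A'$.

Consider first a selection $S\in\mathcal A'\setminus\mathcal A$. It has a box $v\ne\mathcal U$ that owns $x$ and no other data point. Deleting $v$ hands $x$ to another box, so the selection stays in $\mathcal A'$ and $\operatorname{cost}'$ drops by at least $\rho-1$. This map is at most $D$-to-one, since $v$ contains $x$. By (4),
$$\mu'(\mathcal A'\setminus\mathcal A)\le De^{-\eta(\rho-1)}=\delta.\tag{5}$$

Now consider a selection $S\in\mathcal A$. We pass from $\operatorname{cost}(S)$ to $\operatorname{cost}'(S)$ in two steps. First raise the capacity by
$$T'-T=\frac1\eta\ln\frac{n+2}{n+1}\le\frac1{\eta(n+1)}.$$
Since $T\ge1/\eta$, at most $n/T\le\eta n$ boxes have positive overflow, so this lowers the cost by at most 1. Then add $x$, which raises the cost by at most 1. Hence $|\operatorname{cost}'(S)-\operatorname{cost}(S)|\le1$.

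Let $\nu$ be $\mu'$ conditioned on $\mathcal A$. The weights defining $\mu$ and $\nu$ agree within a factor $e^\eta$, and so do their sums. Thus $\mu$ and $\nu$ agree within a factor $e^{2\eta}=e^{\varepsilon/2}$. For any event $E$, (5) gives $(1-\delta)\nu(E)\le\mu'(E)\le\nu(E)+\delta$. Therefore
$$\mu'(E)\le e^{\varepsilon/2}\mu(E)+\delta,\qquad \mu(E)\le(1-\delta)\mu(E)+\delta\le e^{\varepsilon/2}\mu'(E)+\delta.$$
So line 1 is $(\varepsilon/2,\delta)$-DP.

Once $S$ is fixed, the tree is fixed, and each grid point lies in at most $h+1$ of its cells. Lines 2 and 3 are then $(\varepsilon/2,0)$-DP by Theorem 2.1, and Theorem 2.2 completes the proof. ∎

Lemmas 3.1–3.3 together prove Theorem 3.1. □

Substituting into (2) gives the error bound. The calculation is in Appendix B.

**Theorem 3.2.** *For any range $Q$ and any $0<\alpha<1$, with probability at least $1-\beta$, Algorithm 1 on the output of Algorithm 2 has error*
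$$O\Big(\alpha^{-d}\,T+\varepsilon^{-1}\big(\log^{1.5}n+\alpha^{-d/2}\log n\big)\log\tfrac1\beta\Big).$$

**Remark.** This is the bound (1). The additive 1 in $T$ matters only when $\varepsilon$ exceeds $\log\frac n{\beta\delta}+\log\log u$. It is left out in [13], but their leaf bound needs it in that regime too. To see this, take $\beta=\delta=0.1$, $\varepsilon=\sqrt{\ln u}$ and $u$ large. Without the 1, the tree for $P=\{x\}$ would, with probability at least $0.9$, have $O(1)$ nodes including the unit box $\{x\}$. By privacy, each of these $u^d$ events would have probability at least $0.8e^{-\varepsilon}$ on the empty dataset. This is impossible, since only $O(1)$ of them can occur together.

No construction time is claimed in [13]. Appendix C shows that line 1 of Algorithm 2 takes polynomial time.

## A Proof of Theorem 2.3

*Proof.* The claim about the leaves is the stopping rule.

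*Height and size.* Consider a round on a cell $a-b$ with $r\ge1$ markers. The boxes containing $b$ and more than $r/2$ of these markers pairwise intersect and include $a$. So $z$ is well defined, and $b\subsetneq z\subseteq a$. Fewer than $r/2$ of the markers lie outside $z$.

If a half of $z$ contains more than $r/2$ of the markers, then by minimality it does not contain $b$. In that case $b\ne\emptyset$, and the half becomes a cell with no inner box, so the same cannot happen in its own round. Hence after two rounds every cell, other than a unit box, has at most $r/2$ markers. A round adds at most two levels, so $h=O(\log|R|)$.

The marker sets of the cells that start rounds are nonempty and pairwise nested or disjoint, so fewer than $2|R|$ distinct sets occur. Cells with the same set lie on one path, and by the halving just proved, at most two of them start rounds. Thus there are fewer than $4|R|$ rounds, each adding at most six nodes.

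*Crossed cells.* Say that $a-b$ *spans* a box $v$ if $v\subseteq a$ and $v\not\subseteq b$. In both a split and a shrink, a box spanned by a child is spanned by the parent and not by the other child. So the cells spanning a given box lie on one root-to-leaf path. In particular, this applies to the cells with a given outer box. There are at most two of those, because at least every second operation on a path is a split, which makes the outer box strictly smaller.

Let $Q$ have diameter $w$, and let $s\in\{1,2,4,\dots\}$ be least with $s\ge\min\{w,u\}$. The grid points of $Q$ are covered by at most $2^d$ boxes that are cubes with $s$ grid points per side. Every crossed cell $a-b$ meets one of these cubes, say $B$. There are two cases.

- $B\subsetneq a$. Then the cell spans $B$. There are at most $h+1$ such cells, and at most one is a leaf.
- $a\subseteq B$. A crossed cell has diameter greater than $\alpha w$, and hence so does $a$. This forces $s>1$, and so $s<2w$. A box at least $jd$ levels below $B$ has diameter less than $2\sqrt d\,w\,2^{-j}$. Therefore $a$ is fewer than $d\lceil\log_2(2\sqrt d/\alpha)\rceil$ levels below $B$. There are $O(\alpha^{-d})$ such boxes, each the outer box of at most two cells.

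Summing over the cubes $B$ gives both bounds. □

## B Proof of Theorem 3.2

*Proof.* Fix the tree. Each cell of $C_1$ is the root or a child of a crossed cell. By Theorems 2.3 and 3.1,
$$K:=|C_1|=O(\log n+\alpha^{-d}),\qquad |C_2|=O(\alpha^{-d}).$$

The noise term in (2) is $|X|$, where $X$ is a sum of $K$ independent $\mathrm{Lap}(\sigma)$ variables and $\sigma=O(\varepsilon^{-1}\log n)$. We may assume $K\ge1$. The moment generating function of $\mathrm{Lap}(\sigma)$ is $(1-\sigma^2t^2)^{-1}$ for $|t|<1/\sigma$, so
$$\mathbb E\exp\Big(\pm\frac{X}{2\sigma\sqrt K}\Big)=\Big(1-\frac1{4K}\Big)^{-K}\le\frac43 .$$
By Markov's inequality, except with probability at most $2\beta/3$,
$$|X|\le2\sigma\sqrt K\ln\frac4\beta=O\Big(\varepsilon^{-1}\big(\log^{1.5}n+\alpha^{-d/2}\log n\big)\log\tfrac1\beta\Big).$$

No cell of $C_2$ is a unit box. By Theorem 3.1, except with probability at most $\beta/3$ over the tree, the second term in (2) is at most $6T|C_2|=O(\alpha^{-d}T)$. A union bound finishes the proof. □

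## C Sampling the selection

Let $\phi_v(j)$ be the overflow of a box $v$ at load $j$, so that selecting $v$ with this load contributes the factor $e^{-\eta(\rho+\phi_v(j))}$ to the weight. Let $F_v(j)$ be the total weight of the ways to select proper sub-boxes of $v$, each with positive load, that leave exactly $j$ data points of $v$ uncovered. Define $G_v(j)$ in the same way, but allow $v$ itself to be selected.

If $v$ is a unit box or has no data points, then $F_v(j)$ is 1 for $j=|P\cap v|$ and 0 otherwise. For any other box, $F_v$ is the convolution of $G_{v_0}$ and $G_{v_1}$, where $v_0,v_1$ are its halves. In all cases,
$$G_v(j)=F_v(j)\quad(j\ge1),\qquad G_v(0)=F_v(0)+\sum_{j\ge1}F_v(j)\,e^{-\eta(\rho+\phi_v(j))}.$$

Compute these tables bottom-up on the at most $nD+1$ boxes that contain data. Draw the load $j$ of $\mathcal U$ with probability proportional to $F_{\mathcal U}(j)e^{-\eta\phi_{\mathcal U}(j)}$. Then trace the recurrences downward, choosing each term of a sum with probability proportional to its value. This samples exactly from $\mu$.

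The convolution at $v$ takes $O\big((|P\cap v_0|+1)(|P\cap v_1|+1)\big)$ operations. Each pair of data points is separated at no more than one box, so the total is $O(n^2+n\log u)$ operations on real numbers.
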